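\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\LB}{\mathrm{LB}}

\begin{document}
\title{A sharp threshold for the polynomial complexity of SDDP\\ with affine and quadratic cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Stochastic Dual Dynamic Programming (SDDP) and its variant with quadratic cuts, DASC, on $T$-stage stochastic programs whose stage costs are the sum of a smooth strongly convex function with condition number $\kappa$ and of a convex function of the current decision. We show that each method has a critical condition number: $3+2\sqrt2$ for SDDP and $5+4\sqrt2$ for DASC. Below this value, the expected number of iterations needed to obtain an $\varepsilon$-optimal policy is polynomial in $T$ and $1/\varepsilon$ and does not depend on the state dimension. The worst-case number of iterations is $\exp(\Theta(\sqrt T))$ at the critical value and $\exp(\Theta(T))$ above it. In particular, quadratic cuts can be exponentially faster than affine cuts. We also show that computing cuts only every $\mathcal O(\sqrt\kappa\log(2\kappa))$ stages gives a dimension-free polynomial method for every fixed $\kappa$.
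\end{abstract}

\section{Introduction}

This paper is about the number of iterations that cutting-plane methods need to solve the multistage stochastic program
\begin{equation}\label{pb}
\phi_*:=\min\ \E\Big[\sum_{t=1}^T f_t(x_t,x_{t-1},\xi_t)+h_t(x_t,\xi_t)\Big].
\end{equation}
Here $x_0$ is given and $x_t\in\R^n$ is a function of $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. The $\xi_t$ are independent and take at most $M$ values each. Function $f_t$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $h_t$ is convex and may encode constraints on $x_t$. We set $\kappa=L/\mu$.

The standard method for such problems is SDDP \cite{pp}, which approximates the recourse functions by maxima of affine cuts computed along sampled scenarios. Guigues and Washington \cite{gw} proposed to exploit strong convexity by using quadratic cuts. They proved that the resulting method, DASC, converges almost surely, and observed that it can be much faster than SDDP. This raises two questions. Does strong convexity make these methods efficient when the dimension and the horizon are both large? Do quadratic cuts give a provable advantage?

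The complexity bounds we know of are at least exponential in $n$ or in $T$. Those of Lan \cite{lan}, Zhang and Sun \cite{zs}, and Forcier and Lecl\`ere \cite{fl} cover the state space and are exponential in $n$, and \cite{zs} gives nonsmooth instances on which such growth occurs. Lecl\`ere \cite{lec} recently proved a bound for random sampling that is polynomial in $T$, but still exponential in $n$. Dimension-free bounds under strong convexity were obtained by Barros, Guigues, Liang and Monteiro \cite{bglm} for deterministic problems, and by Barros and Guigues \cite{bg} for a modification of SDDP. These two bounds do not require smoothness, but they are at least doubly exponential in $T$.

\medskip
\noindent\textbf{We answer both questions for problem \eqref{pb}, as follows.}

\medskip
\noindent\textbf{(A) A complexity trichotomy.} Fix $\mu$, $L$, $M$, the diameter of the state sets, and the accuracy $\varepsilon$. Take the worst case over all dimensions, instances and starting points. The expected number of iterations needed to reach a gap $\varepsilon$ is then as follows (Corollary \ref{cor}).
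\begin{center}
\begin{tabular}{|c|c|c|}
\hline
SDDP & DASC & Iterations\\ \hline
$\kappa<3+2\sqrt2$ & $\kappa<5+4\sqrt2$ & $T^{\mathcal O(1)}$\\
$\kappa=3+2\sqrt2$ & $\kappa=5+4\sqrt2$ & $\exp(\Theta(\sqrt T))$\\
$\kappa>3+2\sqrt2$ & $\kappa>5+4\sqrt2$ & $\exp(\Theta(T))$\\ \hline
\end{tabular}
\end{center}
The bound in the first row is also polynomial in $1/\varepsilon$. The methods are not modified and sample one scenario per iteration. To our knowledge, this is the first bound for either method that is both dimension-free and polynomial in $T$.

\medskip
\noindent\textbf{(B) An exponential separation.} For $3+2\sqrt2<\kappa<5+4\sqrt2$, DASC is polynomial on all instances. SDDP is exponential already on box-constrained quadratic programs with $n=T$ and $M=2$.

\medskip
\noindent\textbf{(C) Arbitrary condition numbers.} For every fixed $\kappa$, grouping the stages into blocks of constant length gives a dimension-free polynomial method (Theorem \ref{thm:block}). The unmodified methods also find the first stage decision in polynomially many iterations (Theorem \ref{thm:first}). What fails above the threshold is the computation of the policy and of the optimal value.

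\medskip
The threshold is the value of $\kappa$ at which a step of the forward pass stops being a contraction for all possible sets of cuts. Below it, trial points forget old noise. The difficulty is that they still move, in a space of arbitrary dimension, whenever a cut is added. We control this motion with a dyadic decomposition of the iterations. Above the threshold, the forward pass can amplify a small trace of the sampled scenario in a direction that no previous cut detects.

We use two known ideas, and prove the versions we need. The expression of the gap as a sum of Bellman residuals appears in \cite{emgm} and, for SDDP, in \cite{lec}. Exponential decay of sensitivity is a familiar tool in predictive control; see \cite{sna} for scenario trees, where it is used to show that short lookahead policies are nearly optimal. Those results concern exact solutions of lookahead problems, not the policies generated by cuts.

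Section \ref{sec:method} states the assumptions and the method, and Section \ref{sec:value} gives properties of value functions. Upper and lower complexity bounds are proved in Sections \ref{sec:upper} and \ref{sec:lower}. Section \ref{sec:all} treats arbitrary condition numbers and Section \ref{sec:conc} concludes.

\subsection{Basic definitions and notation}

The norm $\|\cdot\|$ is Euclidean. A function $F$ is $\alpha$-convex if $F-\frac\alpha2\|\cdot\|^2$ is convex. If $F$ is $\mu'$-convex with $L'$-Lipschitz gradient, where $0\le\mu'<L'$, then by \cite[Theorems 2.1.5 and 2.1.12]{nes}
\begin{equation}\label{interp}
(\mu'+L')\langle \nabla F(z)-\nabla F(z'),z-z'\rangle\ge \mu'L'\|z-z'\|^2+\|\nabla F(z)-\nabla F(z')\|^2 .
\end{equation}

There are two sources of randomness. The symbol $\E$ denotes expectation over a generic scenario $\xi=(\xi_1,\dots,\xi_T)$, with the run of the algorithm held fixed, and $\|Y\|_2=(\E\|Y\|^2)^{1/2}$. The symbol $\EE$ denotes expectation over the scenarios sampled by the algorithm. Given a number $K$ of iterations, we write
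\[
\Av a^k=\frac1K\sum_{k=0}^{K-1}\EE\, a^k .
\]
The letter $C$ denotes absolute constants.

\section{Multistage stochastic programs and the DASC method}\label{sec:method}

Let $T,M\ge2$, $0<\mu<L$, and $\X_0=\{x_0\}$. We assume the following.
\begin{itemize}
\item[(H0)] $\xi_1,\dots,\xi_T$ are independent and each takes at most $M$ values.
\item[(H1)] For every $t$ and every value of $\xi_t$, function $f_t(\cdot,\cdot,\xi_t)$ is $\mu$-convex on $\R^n\times\R^n$ with $L$-Lipschitz gradient. Function $h_t(\cdot,\xi_t)$ is proper, lower semicontinuous and convex, and its domain lies in a convex compact set $\X_t$ of diameter at most $D$.
\end{itemize}
Consecutive decisions are thus linked through the cost $f_t$, not through hard constraints. For a convex $V:\R^n\to\R$, define
\[
(\B_tV)(x)=\E\Big[\min_y\ f_t(y,x,\xi_t)+h_t(y,\xi_t)+V(y)\Big],
\]
and let $\pi_t^V(x,\xi_t)$ be the unique minimizer. The recourse functions are $\Q_{T+1}=0$ and $\Q_t=\B_t\Q_{t+1}$, so that $\phi_*=\Q_1(x_0)$. We denote the optimal solution of \eqref{pb} by $(X_t^*)$.

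The method depends on the curvature $\alpha\in[0,\mu]$ of its cuts.

\noindent\rule{\columnwidth}{1pt}

\noindent DASC$(\alpha)$

\noindent\rule[0.5ex]{\columnwidth}{1pt}
\begin{itemize}
\item[0.] \textbf{Initialization.} Choose any points $x_t^0\in\X_t$. Set $k=0$, $\Q_t^{-1}\equiv-\infty$ for $2\le t\le T$, and $\Q_{T+1}^j\equiv0$ for all $j$.
\item[1.] \textbf{Backward pass.} For $t=T,\dots,2$, evaluate $U_t^k:=\B_t\Q_{t+1}^k$ and its gradient at $x_{t-1}^k$, and set $\Q_t^k=\max\{\Q_t^{k-1},\C_t^k\}$, where
\[
\C_t^k(x)=U_t^k(x_{t-1}^k)+\langle\nabla U_t^k(x_{t-1}^k),x-x_{t-1}^k\rangle+\frac\alpha2\|x-x_{t-1}^k\|^2 .
\]
\item[2.] \textbf{Forward pass.} Draw a scenario $\xi^{k+1}$ distributed as $\xi$, independently of the past. Let $\pi_t^k=\pi_t^V$ with $V=\Q_{t+1}^k$. Set $x_0^{k+1}=x_0$ and $x_t^{k+1}=\pi_t^k(x_{t-1}^{k+1},\xi_t^{k+1})$ for $t=1,\dots,T$. Increase $k$ by one and return to Step 1.
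\end{itemize}
\noindent\rule[0.5ex]{\columnwidth}{1pt}

The choice $\alpha=0$ is SDDP. The choice $\alpha=\mu$ is the DASC method of \cite{gw}, and it is the largest curvature that is valid for all problems satisfying (H1).

The policy of iteration $k$ has states $X_0^k=x_0$ and $X_t^k=\pi_t^k(X_{t-1}^k,\xi_t)$. These are functions of the generic scenario, and $x_t^{k+1}=X_t^k(\xi^{k+1})$. Let $\UB^k$ be the expected cost of this policy. Let $U_1^k=\B_1\Q_2^k$ and $\LB^k=U_1^k(x_0)$. Lemma \ref{lem:model} gives $\LB^k\le\phi_*\le\UB^k$. We study
\[
\tau_\varepsilon=\min\{k\ge0:\ \UB^k-\LB^k\le\varepsilon\}.
\]
Its behavior is governed by
\begin{equation}\label{gamma}
\gamma=\frac{L-\mu}{2\sqrt{(\mu+\alpha)(L+\alpha)}}\le\frac{\sqrt\kappa}2 .
\end{equation}
The sign of $\gamma-1$ is that of $\frac{L+\alpha}{\mu+\alpha}-(3+2\sqrt2)$. Hence $\gamma=1$ means $\kappa=3+2\sqrt2$ for SDDP and $\kappa=5+4\sqrt2$ for DASC.

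\section{Smoothness and sensitivity of value functions}\label{sec:value}

We begin with properties of a single stage. They do not require the model of the future cost to be smooth.

\begin{lemma}\label{lem:stage}
Let $V\le W$ be finite convex functions on $\R^n$.
\begin{itemize}
\item[a)] $U=\B_tV$ is $\mu$-convex and differentiable, with $\nabla U(x)=\E\,\nabla_xf_t(\pi_t^V(x,\xi_t),x,\xi_t)$, and
\[U(x')\le U(x)+\langle\nabla U(x),x'-x\rangle+\tfrac L2\|x'-x\|^2\quad\text{for all }x,x'.\]
\item[b)] If $V$ is $\alpha$-convex, then $\pi_t^V(\cdot,\xi_t)$ is $\gamma$-Lipschitz.
\item[c)] $u=\B_tW-\B_tV$ satisfies $u(x)\ge\frac\mu2\E\|\pi_t^W(x,\xi_t)-\pi_t^V(x,\xi_t)\|^2$, and $\sqrt u$ is $\sqrt{L/2}$-Lipschitz on $\R^n$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Partial minimization preserves convexity, so $U-\frac\mu2\|\cdot\|^2$ is convex. Using the decision $\pi_t^V(x,\xi_t)$ at state $x'$ gives the quadratic upper bound, with the stated vector in place of $\nabla U(x)$. A convex function with such an upper bound is differentiable at $x$ with that gradient.

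b) Fix $\xi_t$. Let $\mu'=\mu+\alpha$, $L'=L+\alpha$ and $F(y,x)=f_t(y,x,\xi_t)+\frac\alpha2(\|y\|^2+\|x\|^2)$. For two states and their minimizers, denote by $\Delta x$, $\Delta y$ and $(g_y,g_x)$ the differences of the states, of the minimizers and of the gradients of $F$. At a minimizer, $-\nabla_yF$ is a subgradient of the convex function $h_t+V-\frac\alpha2\|\cdot\|^2$. Hence $\langle g_y,\Delta y\rangle\le0$, and \eqref{interp} gives
\[
\mu'L'(\|\Delta x\|^2+\|\Delta y\|^2)\le(\mu'+L')\langle g_x,\Delta x\rangle-\|g_x\|^2\le\tfrac14(\mu'+L')^2\|\Delta x\|^2 .
\]
This is $\|\Delta y\|\le\gamma\|\Delta x\|$.

c) Evaluate the $\mu$-convex function $f_t+h_t+V$, which is minimized at $\pi_t^V$, at the point $\pi_t^W$. Since $V\le W$, the first claim follows. By a) and convexity of $\B_tV$,
\[
0\le u(x')\le u(x)+\langle\nabla u(x),x'-x\rangle+\tfrac L2\|x'-x\|^2 .
\]
Minimizing the right-hand side over $x'$ gives $\|\nabla u(x)\|^2\le2Lu(x)$. Substituting back gives $u(x')\le(\sqrt{u(x)}+\sqrt{L/2}\,\|x'-x\|)^2$.
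\end{proof}

We next consider several stages. Let $0\le s<\bar s\le T$, let $Y$ be an $\X_s$-valued function of $\xi_{[s]}$, and let $V$ be finite and convex. We denote by $\Pb(s,\bar s,Y,V)$ the problem
\[
\min\ \E\Big[\sum_{t=s+1}^{\bar s}\big(f_t(Y_t,Y_{t-1},\xi_t)+h_t(Y_t,\xi_t)\big)+V(Y_{\bar s})\Big],
\]
where $Y_s=Y$ and each $Y_t$ is a function of $\xi_{[t]}$. Its optimal value is $\E(\B_{s+1}\cdots\B_{\bar s}V)(Y)$. Its objective is $\mu$-convex for the norm $(\sum_t\|Y_t\|_2^2)^{1/2}$, so its solution is unique. Put
\[\rho=e^{-1/\sqrt\kappa}.\]

\begin{lemma}\label{lem:sens}
Let $(\Delta_t)$ be the difference of the solutions of $\Pb(s,\bar s,Y,V)$ and $\Pb(s,\bar s,Y',V')$, and let $s<t\le\bar s$.
\begin{itemize}
\item[a)] If $V=V'$, then $\|\Delta_t\|_2^2\le\kappa\rho^{\,t-s-1}\|Y-Y'\|_2^2$.
\item[b)] If $Y=Y'$, then $\|\Delta_t\|_2^2\le\kappa\rho^{\,\bar s-t}D^2$.
\end{itemize}
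\end{lemma}

\begin{proof}
Let $(g_t,g_t')$ be the difference of the gradients of $f_t$ along the two solutions. Put $\psi_t=\E\langle g_t,\Delta_t\rangle$, $\varphi_{t-1}=\E\langle g'_t,\Delta_{t-1}\rangle$ and $S_t=\varphi_{t-1}+\psi_t$. Strong convexity and \eqref{interp} with $\mu'=0$ give
\[
S_t\ge\mu(\|\Delta_{t-1}\|_2^2+\|\Delta_t\|_2^2),\qquad LS_t\ge\|g_t\|_2^2+\|g_t'\|_2^2 .
\]
Therefore
\begin{equation}\label{flux}
\varphi_{t-1}\le\sqrt{LS_t}\,\|\Delta_{t-1}\|_2\le\sqrt\kappa\,S_t,\qquad
\psi_t\le\sqrt{LS_t}\,\|\Delta_t\|_2\le\sqrt\kappa\,S_t .
\end{equation}
For $s<t<\bar s$, the optimality conditions in $Y_t$ and monotonicity of $\partial h_t$ give $\psi_t+\varphi_t\le0$. Hence $\sum_{t=i}^jS_t\le\varphi_{i-1}+\psi_j$ for $s<i\le j\le\bar s$.

In case a), the optimality conditions in $Y_{\bar s}$ also give $\psi_{\bar s}\le0$. By \eqref{flux}, the sums $\Sigma_i=\sum_{t=i}^{\bar s}S_t$ then satisfy $\Sigma_i\le\sqrt\kappa S_i$. It follows that $\Sigma_{i+1}\le(1-\kappa^{-1/2})\Sigma_i\le\rho\Sigma_i$. Moreover $\Sigma_{s+1}\le\sqrt{L\Sigma_{s+1}}\|\Delta_s\|_2$, so $\Sigma_{s+1}\le L\|\Delta_s\|_2^2$. We conclude with $\mu\|\Delta_t\|_2^2\le\Sigma_t$.

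In case b), $\varphi_s=0$. The same argument for $\Sigma'_j=\sum_{t=s+1}^jS_t$ gives $\Sigma'_{j-1}\le\rho\Sigma'_j$ and $\Sigma'_{\bar s}\le L\|\Delta_{\bar s}\|_2^2\le LD^2$.
\end{proof}

\section{Complexity analysis of DASC}\label{sec:upper}

Define the Bellman residuals $r_t^k=U_t^k-\Q_t^k$ for $2\le t\le T$, and their means $R_t^k=\E\,r_{t+1}^k(X_t^k)$ for $1\le t<T$. The first lemma relates them to the quality of the policy.

\begin{lemma}\label{lem:model}
The following statements hold for every $k\ge0$.
\begin{itemize}
\item[a)] On $\R^n$ we have $U_t^k\le U_t^{k+1}\le\Q_t\le U_t^k+TLD^2/2$ and, for $0\le j\le k$,
\begin{equation}\label{res}
0\le r_t^k(x)\le(U_t^k-U_t^j)(x)+\tfrac L2\|x-x_{t-1}^j\|^2 .
\end{equation}
In particular, $r_t^k\le LD^2/2$ on $\X_{t-1}$.
\item[b)] $\UB^k-\LB^k=\sum_{t=1}^{T-1}R_t^k$.
\item[c)] The solution $(\hat X_t^k)$ of $\Pb(s,\bar s,X_s^k,\Q_{\bar s+1}^k)$ satisfies
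$\frac\mu2\sum_{s<t\le\bar s}\|X_t^k-\hat X_t^k\|_2^2\le\sum_{s<t<\bar s}R_t^k$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The models increase with $k$ and $\B_t$ is monotone, so $U_t^k$ increases with $k$. By Lemma \ref{lem:stage}a),
\[U_t^j-\tfrac L2\|\cdot-x_{t-1}^j\|^2\le\C_t^j\le U_t^j .\]
This proves \eqref{res} and, by backward induction, $U_t^k\le\Q_t$. Taking $j=k$ gives $r_t^k\le LD^2/2$ on $\X_{t-1}$. Finally, $U_T^k=\Q_T$, and for $t<T$,
\[
\sup(\Q_t-U_t^k)\le\sup_{\X_t}(\Q_{t+1}-\Q_{t+1}^k)\le\sup(\Q_{t+1}-U_{t+1}^k)+LD^2/2 .
\]

b) and c) The expected cost of the policy at stage $t$ is $\E U_t^k(X_{t-1}^k)-\E\Q_{t+1}^k(X_t^k)$. Summing over $t$, its cost in $\Pb(s,\bar s,X_s^k,\Q_{\bar s+1}^k)$ is
\[\E U_{s+1}^k(X_s^k)+\sum_{s<t<\bar s}R_t^k .\]
For $(s,\bar s)=(0,T)$ this is b). Since $\B_t\Q_{t+1}^k\ge\Q_t^k$, the optimal value of the problem is at least $\E U_{s+1}^k(X_s^k)$. Strong convexity gives c).
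\end{proof}

\subsection{Motion of the policy along the iterations}

Let $K=8^p$ with $p$ an integer. Fix a stage $s$ and a function $Y$ of $\xi_{[s]}$ with values in $\X_s$, which does not depend on the run of the algorithm. Start each policy from $Y$:
\[
Z_s^k=Y,\qquad Z_t^k=\pi_t^k(Z_{t-1}^k,\xi_t)\quad(s<t<T).
\]
For $0\le i\le2p$, the \emph{intervals of level $i$} are the integer intervals $[jK2^{-i},(j+1)K2^{-i}]$ with $0\le j<2^i$. For such an interval $I=[a,b]$, a stage $s\le t<T$ and a random vector $Z$, put
\[
\Phi_{t,I}(Z)=\Big(\frac2\mu\,\E\,(U_{t+1}^b-U_{t+1}^a)(Z)\Big)^{1/2},
\]
\[
g_t(I)=\max_{k\in I}\Phi_{t,I}(Z_t^k),\qquad d_t(I)=\max_{k,l\in I}\|Z_t^k-Z_t^l\|_2 .
\]
Thus $g_t(I)$ measures the increase of the models during $I$, and $d_t(I)$ the motion of the states. By Lemma \ref{lem:stage}c) and Minkowski's inequality, $\Phi_{t,I}$ is $\sqrt\kappa$-Lipschitz for $\|\cdot\|_2$.

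The next lemma takes the place of the usual covering of the state space.

\begin{lemma}\label{lem:chain}
For every run of the algorithm and $s\le t<T$, the averages of $d_t(I)^2$ and of $g_t(I)^2$ over the intervals of level $2p$ are each at most $(81\kappa)^{t-s+1}TD^2K^{-1/3}$.
\end{lemma}

\begin{proof}
Let $A_t(i)$ and $G_t(i)$ be the Euclidean norms of the vectors $(d_t(I))_I$ and $(g_t(I))_I$, where $I$ ranges over level $i$. We have $A_s(i)=0$, and $G_t(0)\le\sqrt{\kappa T}D$ by Lemma \ref{lem:model}a).

Let $I'$ and $I''$ be the halves of $I=[a,b]$. Then $g_t(I')\le\Phi_{t,I'}(Z_t^a)+\sqrt\kappa\,d_t(I)$, and likewise for $I''$. Since $\Phi_{t,I'}^2+\Phi_{t,I''}^2=\Phi_{t,I}^2$, we get
\[
\big(g_t(I')^2+g_t(I'')^2\big)^{1/2}\le g_t(I)+\sqrt{2\kappa}\,d_t(I).
\]
Taking Euclidean norms over $I$ gives
\begin{equation}\label{recG}
G_t(i+1)\le G_t(i)+\sqrt{2\kappa}\,A_t(i).
\end{equation}
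Now let $t+1<T$ and take $k<l$ in $I$. By Lemma \ref{lem:stage}b) and c),
\[
\|Z_{t+1}^l-Z_{t+1}^k\|_2\le\gamma\|Z_t^l-Z_t^k\|_2+\|\pi_{t+1}^l(Z_t^k,\xi_{t+1})-\pi_{t+1}^k(Z_t^k,\xi_{t+1})\|_2\le\gamma d_t(I)+g_t(I).
\]
Therefore
\begin{equation}\label{recA}
A_{t+1}(i)\le\gamma A_t(i)+G_t(i).
\end{equation}

Put $\lambda_t=(9\sqrt\kappa)^{t-s}\sqrt TD$, and suppose that $A_t(i)\le2^{i/4}\lambda_t$ for all $i$. This holds for $t=s$. Summing \eqref{recG} and using $\sqrt2/(2^{1/4}-1)<7.5$ gives $G_t(i)\le8.5\sqrt\kappa\,2^{i/4}\lambda_t$. Since $\gamma\le\sqrt\kappa/2$, relation \eqref{recA} gives $A_{t+1}(i)\le2^{i/4}\lambda_{t+1}$. By induction, $A_t(2p)^2$ and $G_t(2p)^2$ are at most $2^p\lambda_{t+1}^2$ for all $t$. Dividing by the number $4^p$ of intervals proves the lemma.
\end{proof}

We deduce a bound on the residuals in which the dimension does not appear.

\begin{prop}\label{prop:res}
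Assume that $Y$ takes at most $J$ values. Then for $\max\{s,1\}\le t<T$,
\[
\Av R_t^k\le5L\gamma^{2(t-s)}\Av\|X_s^k-Y\|_2^2+6JTLD^2(81\kappa M)^{t-s+1}K^{-1/3}.
\]
\end{prop}

\begin{proof}
Fix an interval $I=[a,b]$ of level $2p$. For $a\le k<b$, let
\[
y^k=x_t^{k+1}=X_t^k(\xi^{k+1}),\qquad\omega_k=\|y^k-Z_t^a(\xi^{k+1})\| .
\]
Call the point $Z_t^a(\xi^{k+1})$ the label of $k$. It is determined by the values of $Y,\xi_{s+1},\dots,\xi_t$ in scenario $\xi^{k+1}$, so there are at most $JM^{t-s}$ labels.

If $k$ is the first index in $[a,b)$ with its label, we use $r_{t+1}^k(y^k)\le LD^2/2$. Otherwise, let $j$ be the preceding index with the same label. Then $\|y^k-y^j\|\le\omega_k+\omega_j$, and \eqref{res}, applied with the cut of index $j+1$, gives
\[
r_{t+1}^k(y^k)\le(U_{t+1}^k-U_{t+1}^a)(y^k)+L(\omega_k^2+\omega_j^2).
\]
Each $j$ precedes at most one $k$ in this way. Hence
\begin{equation}\label{pathwise}
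\sum_{a\le k<b}r_{t+1}^k(y^k)\le\tfrac12JM^{t-s}LD^2+\sum_{a\le k<b}\big[(U_{t+1}^k-U_{t+1}^a)(y^k)+2L\omega_k^2\big].
\end{equation}

The functions $r_{t+1}^k$, $U_{t+1}^k$, $U_{t+1}^a$, $X_t^k$ and $Z_t^a$ are determined by $\xi^1,\dots,\xi^k$. Condition on these samples and write $\chi_k=\|X_t^k-Z_t^k\|_2$. The conditional mean of $r_{t+1}^k(y^k)$ is $R_t^k$. That of $\omega_k^2$ is
\[\|X_t^k-Z_t^a\|_2^2\le2\chi_k^2+2d_t(I)^2,\]
and that of $(U_{t+1}^k-U_{t+1}^a)(y^k)$ is at most
\[
\tfrac\mu2\Phi_{t,I}(X_t^k)^2\le\tfrac\mu2\big(g_t(I)+\sqrt\kappa\,\chi_k\big)^2\le Lg_t(I)^2+L\chi_k^2 .
\]
Taking expectations in \eqref{pathwise}, we obtain
\[
\sum_{a\le k<b}\EE R_t^k\le\tfrac12JM^{t-s}LD^2+L\sum_{a\le k<b}\EE\big[5\chi_k^2+4d_t(I)^2+g_t(I)^2\big].
\]
Sum over the $K^{2/3}$ intervals and divide by $K$. The result follows from Lemma \ref{lem:chain} and from $\chi_k\le\gamma^{t-s}\|X_s^k-Y\|_2$, which holds by Lemma \ref{lem:stage}b).
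\end{proof}

\subsection{Upper complexity bounds}

The next theorem gives the three upper bounds. We use the convention $1/0=+\infty$.

\begin{theorem}[Complexity of DASC$(\alpha)$]\label{thm:upper}
Assume (H0) and (H1). Let $0<\varepsilon\le LD^2$ and $\Lambda=TLD^2/\varepsilon$. The following hold for every dimension and all starting points.
\begin{itemize}
\item[(i)] If $\gamma\le1$, then
\[
\EE\,\tau_\varepsilon\le\Lambda^{C\log M}\,M^{\,C\min\{\sqrt T,\ 1/(1-\gamma)\}} .
\]
\item[(ii)] For every $\gamma$, $\EE\,\tau_\varepsilon\le C(T\Lambda)^3(81\kappa M)^{3T}$.
\end{itemize}
\end{theorem}

\begin{proof}
In each case we find a power $K$ of $8$ such that
\begin{equation}\label{goal}
\Av(\UB^k-\LB^k)\le\varepsilon/2 .
\end{equation}
By Markov's inequality, $\tau_\varepsilon<K$ then holds with probability at least $1/2$. Our estimates use the initial models only through their $\alpha$-convexity and Lemma \ref{lem:model}, which hold at every iteration. They therefore apply, conditionally on the past, to any $K$ consecutive iterations. Hence \eqref{goal} yields $\EE\tau_\varepsilon\le2K$.

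For (ii), apply Proposition \ref{prop:res} with $s=0$, $Y=x_0$ and $J=1$. By Lemma \ref{lem:model}b), relation \eqref{goal} holds when $K^{1/3}\ge12T\Lambda(81\kappa M)^T$.

We now prove (i). Since $\gamma\le1$ and $\alpha\le\mu$, we have $\kappa<11$. Let $w\ge1$ be an integer to be chosen, and set
\[
\eta^2=\kappa\rho^{w-1}D^2,\qquad\delta_s^2=\Av\|X_s^k-X_s^*\|_2^2 .
\]
Let $K$ be the least power of $8$ with $6M^wTD^2(81\kappa M)^{4w}K^{-1/3}\le\eta^2$. Then
\begin{equation}\label{sizeK}
\log K\le C(\log T+w\log M).
\end{equation}

\emph{Step 1: residuals after stage $s$.} There is a function $Y$ of $\xi_{[s]}$ with at most $M^w$ values such that $\|X_s^*-Y\|_2\le\eta$. If $s\le w$, take $Y=X_s^*$. Otherwise, fix $\bar x\in\X_{s-w}$ and take the stage $s$ decision in the solution of $\Pb(s-w,T,\bar x,0)$. It depends only on $\xi_{s-w+1},\dots,\xi_s$, and Lemma \ref{lem:sens}a) gives the estimate. With this $Y$, Proposition \ref{prop:res} yields
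\begin{equation}\label{window}
\Av R_t^k\le10L\gamma^{2(t-s)}\delta_s^2+11L\eta^2\qquad(s\le t<s+4w,\ \ 1\le t<T).
\end{equation}

\emph{Step 2: propagation of $\delta_s$.} Suppose that $\bar s:=s+4w\le T$, and let $(\hat X_t^k)$ solve $\Pb(s+w,\bar s,X_{s+w}^k,\Q_{\bar s+1}^k)$. By Lemma \ref{lem:model}c) and \eqref{window},
\[
\sum_{s+w<t\le\bar s}\Av\|X_t^k-\hat X_t^k\|_2^2\le66\kappa w(\gamma^{2w}\delta_s^2+\eta^2).
\]
So for some $t\in[s+2w,s+3w]$, the term of index $t$ is at most $66\kappa(\gamma^{2w}\delta_s^2+\eta^2)$. The optimal states solve $\Pb(s+w,\bar s,X_{s+w}^*,\Q_{\bar s+1})$. Changing first the initial state and then the terminal function, Lemma \ref{lem:sens} gives $\|\hat X_t^k-X_t^*\|_2\le2\eta$. With $\beta=280\kappa$, we obtain
\begin{equation}\label{prop}
\delta_t^2\le\tfrac\beta2(\gamma^{2w}\delta_s^2+\eta^2)\quad\text{for some }t\in[s+2w,s+3w].
\end{equation}

\emph{Step 3: choice of $w$.} Start from $s_0=0$, where $\delta_0=0$, and apply \eqref{prop} as long as $s_j+4w\le T$. This produces stages $s_0<s_1<\cdots$ whose indices satisfy $j\le T/(2w)$, and every $t<T$ lies in some $[s_j,s_j+4w)$. By induction, $\delta_{s_j}^2\le\beta^j\eta^2$. If $\gamma^{2w}\le1/\beta$, induction also gives $\delta_{s_j}^2\le\beta\eta^2$.

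Set $\Gamma=\beta$ if $\gamma^{2w}\le1/\beta$, and $\Gamma=\beta^{T/(2w)}$ otherwise. By \eqref{window} and Lemma \ref{lem:model}b),
\[
\Av(\UB^k-\LB^k)\le21TL\Gamma\eta^2=21\kappa\Gamma\rho^{w-1}\Lambda\,\varepsilon .
\]
Take $w=\lceil C(\log\Lambda+\min\{\sqrt T,1/(1-\gamma)\})\rceil$ with $C$ large. If the minimum is $\sqrt T$, then $\Gamma\le\beta^{\sqrt T}$. Otherwise $\gamma^{2w}\le1/\beta$ and $\Gamma=\beta$. Since $\kappa<11$ and $\Lambda\ge T\ge2$, relation \eqref{goal} holds in both cases, and \eqref{sizeK} gives (i).
\end{proof}

\begin{rem}
The test problems of \cite{gw} satisfy (H0) and (H1), with $h_t$ the indicator of a simplex, $\mu=\lambda_0$ and $L=\lambda_0+2n$. For them, $\gamma<1$ means $\lambda_0>(\sqrt2-1)n$ for SDDP and $\lambda_0>(\sqrt2-1)n/2$ for DASC.
\end{rem}

\section{Lower complexity bounds}\label{sec:lower}

In this section $\mu$, $L$ and $\alpha$ are fixed with $\gamma\ge1$. The constants $c_0,c_1,c_2>0$ depend only on these parameters, and $T$ is sufficiently large in terms of them.

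\subsection{A family of box-constrained quadratic programs}

Set
\[
\nu=\frac{2(\mu+\alpha)(L+\alpha)}{L+\mu+2\alpha},\qquad c=\nu-\alpha,\qquad a=L+\mu-c,\qquad b=\gamma\nu .
\]
Direct computation gives $\mu<c<L$ and $b^2=(c-\mu)(L-c)$, hence $ac-b^2=\mu L$. Put $\sigma=\mu L/c-\alpha$, which is positive. The Hessian of
\begin{equation}\label{q}
q(y,x)=\frac c2\|y\|^2-b\langle x,y\rangle+\frac a2\|x\|^2=\frac c2\Big\|y-\frac bcx\Big\|^2+\frac{\alpha+\sigma}2\|x\|^2
\end{equation}
has eigenvalues $\mu$ and $L$. Put also $p=a+b\gamma+c+2\alpha$ and $H=2p/b\ge2$. Note that $\nu+\sigma\le a+c\le p$.

Take $n=T$, with canonical basis $(\mathbf e_i)$. Let $N=\lfloor c_1T\rfloor$ if $\gamma>1$ and $N=\lfloor c_1\sqrt T\rfloor$ if $\gamma=1$. Define
\[
v_t=\frac{H^{-t}}N(\mathbf e_1+\dots+\mathbf e_t)\quad(0\le t\le N),\qquad
v_t=\theta_t\Big(v_{t-1}+\frac{\|v_{t-1}\|}{\sqrt N}\,\mathbf e_t\Big)\quad(N<t\le T),
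\]
where $\theta_t$ is the largest number in $(0,\gamma]$ for which $\|v_t\|\le1$. Then $v_{t+1}(i)\le\gamma v_t(i)$ whenever $i\le t$. For $N\le t<T$,
\begin{equation}\label{flat}
\max_iv_t(i)^2\le\frac{\|v_t\|^2}N,\quad
\|v_{t+1}\|^2=\min\Big\{1,\gamma^2\Big(1+\frac1N\Big)\|v_t\|^2\Big\},\quad
v_{t+1}(t+1)^2=\frac{\|v_{t+1}\|^2}{N+1}.
\end{equation}
Choose $c_1$ so small that $N\le T/4$ and $(\gamma^2(1+1/N))^{T/4}\ge NH^{2N}$. This is possible in both cases, and it is the only place where they differ. Since $\|v_N\|^2=H^{-2N}/N$, we get
\begin{equation}\label{plateau}
\|v_t\|=1\quad\text{for }t\ge T/2 .
\end{equation}

The instance is the following. The $\xi_t$ are independent uniform signs and $x_0=0$. Function $h_t$ is the indicator of the box $\X_t=\{y:|y(i)|\le v_t(i)\text{ for all }i\}$, and
\[
f_t(y,x,\xi_t)=q(y,x)-2p\,\xi_t\,v_t(t)\,y(t).
\]
Assumptions (H0) and (H1) hold with $M=D=2$. The method starts from the centers $x_t^0=0$ of the boxes.

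Let $z_t=z_t(\xi)$ be the vertex of $\X_t$ with coordinates $\xi_iv_t(i)$. We will show that the policy follows these vertices. The first $N$ stages record the noise in the state at a very small scale, and the later stages amplify this record.

\subsection{Analysis of the method on these programs}

The data are invariant under $(y,x,\xi)\mapsto(-y,-x,-\xi)$, so $\B_t$ maps even functions to even functions. By backward induction, the first cuts are $\C_t^0=\ell_t+\frac\alpha2\|\cdot\|^2$, where $\ell_t=U_t^0(0)$. For SDDP, this is a start from constant lower bounds. With $\ell_{T+1}=0$, we have
\begin{equation}\label{ell}
\ell_t=\ell_{t+1}-\Big(2p-\frac\nu2\Big)v_t(t)^2\quad(1\le t<T),\qquad\ell_T=-\Big(2p-\frac c2\Big)v_T(T)^2 .
\end{equation}

In the first $N$ stages, the cuts have no influence on the decisions.

\begin{lemma}\label{lem:pin}
For every run, every $k$ and every $t\le N$, we have $X_t^k=z_t$.
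\end{lemma}

\begin{proof}
By Lemma \ref{lem:stage}a), a cut of stage $t+1$ computed at $\bar x\in\X_t$ has gradient
\begin{equation}\label{grad}
\nabla\C(y)=a\bar x-b\bar y+\alpha(y-\bar x)\quad\text{for some }\bar y\in\X_{t+1}.
\end{equation}
For $i\le t$, the function $\frac c2\|y\|^2+\Q_{t+1}^k(y)$ is therefore $pv_t(i)$-Lipschitz in $y(i)$ on $\X_t$. If the incoming state is $z_{t-1}$, the rest of the stage objective is $-2p\langle z_t,y\rangle$ plus a constant, because $bH=2p$. This term has slope $-2p\xi_iv_t(i)$ in $y(i)$, so the minimizer over the box is $z_t$. The lemma follows by induction on $t$.
\end{proof}

For $N\le t<T$ and $j\ge1$, we say that the cut $\C_{t+1}^j$ is \emph{weak} if there is a vector $\beta$ with $\|\beta\|\le2p\|v_t\|$ such that
\begin{equation}\label{weak}
\C_{t+1}^j(x)\le\C_{t+1}^0(x)+\langle\beta,x\rangle-\tfrac\sigma4\|v_t\|^2\quad\text{for all }x.
\end{equation}
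Let $\Omega_k$ be the event that $x_t^j=z_t(\xi^j)$ for all $t$ and all $1\le j\le k$. The event $\Omega_0$ always holds.

\begin{lemma}\label{lem:weak}
On $\Omega_k$, all cuts $\C_{t+1}^j$ with $N\le t<T$ and $1\le j\le k$ are weak.
\end{lemma}

\begin{proof}
We use backward induction on $t$. We have $\Q_{t+2}^j(0)=\ell_{t+2}$, trivially if $t=T-1$ and by the induction hypothesis otherwise. Using the decision $y=0$, and then \eqref{ell} and \eqref{flat}, we get for large $N$
\[
U_{t+1}^j(0)\le\ell_{t+2}\le\ell_{t+1}+\frac{2p\gamma^2}N\|v_t\|^2\le\ell_{t+1}+\frac\sigma4\|v_t\|^2 .
\]
By \eqref{q}, function $U_{t+1}^j$ is $(\alpha+\sigma)$-convex. Since $\|x_t^j\|=\|v_t\|$, it follows that
\[
\C_{t+1}^j(0)\le U_{t+1}^j(0)-\tfrac\sigma2\|v_t\|^2\le\ell_{t+1}-\tfrac\sigma4\|v_t\|^2 .
\]
This is \eqref{weak} with $\beta=\nabla\C_{t+1}^j(0)$. By \eqref{grad} and \eqref{flat}, $\|\beta\|\le(a+\alpha+\sqrt2\,b\gamma)\|v_t\|\le2p\|v_t\|$.
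\end{proof}

Weak cuts are inactive on almost all scenarios.

\begin{lemma}\label{lem:fresh}
On $\Omega_k$, the scenarios $\xi$ such that $X_t^k(\xi)=z_t(\xi)$ for all $t$ have probability at least $1-kTe^{-c_2N}$, where $c_2=\sigma^2/(128p^2)$.
\end{lemma}

\begin{proof}
Hoeffding's inequality \cite{hoe} bounds the probability of $\sum_i\xi_iu_i>\lambda$ by $\exp(-\lambda^2/(2\|u\|^2))$ for $\lambda>0$. For a weak cut, \eqref{flat} gives $\sum_i\beta(i)^2v_t(i)^2\le4p^2\|v_t\|^4/N$. So $\langle\beta,z_t(\xi)\rangle>\frac\sigma4\|v_t\|^2$ has probability at most $e^{-c_2N}$. By Lemma \ref{lem:weak} and a union bound, with probability at least $1-kTe^{-c_2N}$,
\begin{equation}\label{inactive}
\Q_{t+1}^k(z_t)=\C_{t+1}^0(z_t)\quad\text{for all }N\le t<T .
\end{equation}

Fix such a scenario. Lemma \ref{lem:pin} covers $t\le N$. Let $N<t<T$ and suppose that $X_{t-1}^k=z_{t-1}$. With the model $\C_{t+1}^0$ alone, the stage minimizer is the projection on $\X_t$ of
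\[
\frac1\nu\big(bz_{t-1}+2p\,\xi_tv_t(t)\mathbf e_t\big).
\]
This projection is $z_t$, because $b/\nu=\gamma\ge\theta_t$ and $2p\ge\nu$. We have $\Q_{t+1}^k\ge\C_{t+1}^0$, with equality at $z_t$ by \eqref{inactive}. So $z_t$ is also the minimizer with the model $\Q_{t+1}^k$. For $t=T$ the model is zero, and the same projection formula holds with $c\le\nu$ in place of $\nu$.
\end{proof}

We can now show that both the policy and the lower bound remain inaccurate for a long time.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $N_T=T$ if $\gamma>1$ and $N_T=\sqrt T$ if $\gamma=1$. On the instance above, with probability at least $1-e^{-c_0N_T}$, DASC$(\alpha)$ satisfies
\[
\UB^k\ge\phi_*+\frac{\mu T}{10}\qquad\text{and}\qquad\LB^k\le\phi_*-\frac\sigma4\qquad\text{for all }k\le e^{c_0N_T}.
\]
\end{theorem}

\begin{proof}
Let $K=\lfloor e^{c_2N/4}\rfloor$. Apply Lemma \ref{lem:fresh} to the successive samples, each of which is independent of the previous cuts. The event $\Omega_K$ has probability at least $1-K^2Te^{-c_2N}\ge1-e^{-c_2N/4}$. We work on this event and fix $k\le K$.

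The zero policy shows that $\phi_*\le0$. By Lemma \ref{lem:fresh}, the policy of iteration $k$ follows the vertices on at least half of the scenarios. On those scenarios the terms $q$ add up to at least $\mu T/4$, by \eqref{plateau}. On all scenarios the terms $q$ are nonnegative and the linear terms add up to at least $-2p\sum_tv_t(t)^2\ge-2p(1+T/N)$. Hence
\[\UB^k\ge\mu T/8-2p(1+T/N)\ge\mu T/10 .\]

For the lower bound, use $\Q_t^k\le\B_t\Q_{t+1}^k$, the zero decisions in the first $N$ stages, Lemma \ref{lem:weak} and \eqref{ell}:
\begin{equation}\label{LBsmall}
\LB^k\le\Q_{N+1}^k(0)=\ell_{N+1}\le\ell_1+2p/N^2 .
\end{equation}
The cost of any feasible policy splits over the coordinates. Let $y$ be coordinate $i$ of the decision at stage $i$; this coordinate is zero at earlier stages. If $i<T$, then by \eqref{q} stages $i$ and $i+1$ contribute for this coordinate at least
\[
\frac{\nu+\sigma}2y^2-2pv_i(i)|y|\ge-\Big(2p-\frac{\nu+\sigma}2\Big)v_i(i)^2,
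\]
and the other stages contribute nonnegative amounts. Coordinate $T$ contributes at least $\ell_T$. By \eqref{ell}, \eqref{flat} and \eqref{plateau},
\[
\phi_*\ge\ell_1+\frac\sigma2\sum_{i<T}v_i(i)^2\ge\ell_1+\frac\sigma2\cdot\frac{T/2-1}{N+1}\ge\ell_1+\frac\sigma2 .
\]
Comparing with \eqref{LBsmall} completes the proof.
\end{proof}

Multiplying all vectors $v_t$ by $D/2$ multiplies all decisions by $D/2$ and all costs by $D^2/4$, so the construction applies to any diameter. Theorems \ref{thm:upper} and \ref{thm:lower} then give our main result.

\begin{cor}[Trichotomy]\label{cor}
Fix $\mu$, $L$, $\alpha$, $M$, $D$ and $0<\varepsilon\le LD^2$. Let $\mathcal N(T)$ be the supremum of $\EE\tau_\varepsilon$ over all dimensions, all $T$-stage problems satisfying (H0) and (H1), and all starting points. As $T\to\infty$,
\[
\mathcal N(T)\le T^{\mathcal O(1)}\ \text{ if }\gamma<1,\qquad
\mathcal N(T)=e^{\Theta(\sqrt T)}\ \text{ if }\gamma=1,\qquad
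\mathcal N(T)=e^{\Theta(T)}\ \text{ if }\gamma>1 .
\]
If $3+2\sqrt2<\kappa<5+4\sqrt2$, then on the instances built above for $\alpha=0$, SDDP needs $e^{\Omega(T)}$ iterations in expectation, while DASC needs $T^{\mathcal O(1)}$ from the same starting points.
\end{cor}

\section{Extension to arbitrary condition numbers}\label{sec:all}

Lemma \ref{lem:sens} shows that solving several stages jointly gives a contraction, whatever the terminal model. This suggests the following method, which we call Block DASC$(\alpha)$. Let
\[m=1+\lceil2\sqrt\kappa\log(4\kappa)\rceil,\]
and split the stages into consecutive blocks of length $m$, the last one possibly shorter. Run DASC$(\alpha)$ with blocks in place of stages.

More precisely, for the block $(s,\bar s]$, the backward pass computes a cut of $\B_{s+1}\cdots\B_{\bar s}\Q_{\bar s+1}^k$ by solving $\Pb(s,\bar s,x_s^k,\Q_{\bar s+1}^k)$. The policy solves the same problem from the state at which it enters the block, and follows its nonanticipative solution until stage $\bar s$. Each subproblem is posed on a tree with at most $M^m$ leaves. This number does not depend on $T$, $n$ or $\varepsilon$.

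\begin{theorem}[Complexity of Block DASC]\label{thm:block}
Assume (H0) and (H1). Let $0<\varepsilon\le LD^2$ and $\Lambda=TLD^2/\varepsilon$. For every $\kappa$ and every $\alpha\in[0,\mu]$, Block DASC$(\alpha)$ satisfies
\[\EE\,\tau_\varepsilon\le(\kappa\Lambda)^{C\sqrt\kappa\log M}.\]
\end{theorem}

\begin{proof}
With a single block the gap is zero, so assume there are at least two. Treat a block as one stage. Its noise $\zeta=(\xi_{s+1},\dots,\xi_{\bar s})$ has at most $M^m$ values, and its operator is $\B_{s+1}\cdots\B_{\bar s}$. Its map $\tilde\pi^V(x,\zeta)$ is the last state of the solution of $\Pb(s,\bar s,x,V)$.

Lemma \ref{lem:stage}a) applies to the outermost operator $\B_{s+1}$. The proof of Lemma \ref{lem:stage}c) is unchanged, because the objective of $\Pb$ is $\mu$-convex. For every block except possibly the last, Lemma \ref{lem:sens}a) gives
\[
\E\|\tilde\pi^V(x,\zeta)-\tilde\pi^V(x',\zeta)\|^2\le\kappa\rho^{m-1}\|x-x'\|^2\le\frac1{16\kappa}\|x-x'\|^2 .
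\]
Lemmas \ref{lem:model} and \ref{lem:chain} and Proposition \ref{prop:res} use Lemma \ref{lem:stage}b) only in this mean-square form, with a constant at most $\sqrt\kappa/2$, and never for the last stage. They therefore hold for blocks, with $M^m$ in place of $M$ and $1/(16\kappa)$ in place of $\gamma^2$.

Let $t$ now index blocks, and let $w=\lceil\log(20\Lambda)/\log(16\kappa)\rceil$. Apply Proposition \ref{prop:res} with $s=\max\{0,t-w\}$ and $Y$ constant. Summing over $t$ gives
\[
\Av(\UB^k-\LB^k)\le\frac\varepsilon4+6T\Lambda\varepsilon\,(81\kappa M^m)^{w+1}K^{-1/3}.
\]
We have $\log(81\kappa M^m)\le C\sqrt\kappa\log(16\kappa)\log M$ and $(w+1)\log(16\kappa)\le C\log(\kappa\Lambda)$. So \eqref{goal} holds for some $K\le(\kappa\Lambda)^{C\sqrt\kappa\log M}$, and we conclude as in Theorem \ref{thm:upper}.
\end{proof}

If only the first stage decision is wanted, no modification is needed.

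\begin{theorem}[First stage decision]\label{thm:first}
Assume (H0) and (H1), and let $0<\delta\le D$. For every $\kappa$ and every $\alpha\in[0,\mu]$, the iterates of DASC$(\alpha)$ satisfy
\[
\EE\,\Big\|\frac1K\sum_{k<K}X_1^k-X_1^*\Big\|_2^2\le\delta^2
\]
whenever $K$ is a power of $8$ with $K\ge T^3(2\kappa D/\delta)^{C\sqrt\kappa\log(\kappa M)}$.
\end{theorem}

\begin{proof}
Let $w=\lceil\sqrt\kappa\log(4\kappa D^2/\delta^2)\rceil$ and $\bar s=\min\{w+1,T\}$. Let $(\hat X_t^k)$ solve $\Pb(0,\bar s,x_0,\Q_{\bar s+1}^k)$. If $\bar s=T$, then $\hat X_1^k=X_1^*$. Otherwise Lemma \ref{lem:sens}b) gives $\|\hat X_1^k-X_1^*\|_2^2\le\kappa\rho^wD^2\le\delta^2/4$. By Lemma \ref{lem:model}c) and Proposition \ref{prop:res} with $s=0$ and $Y=x_0$,
\[
\Av\|X_1^k-X_1^*\|_2^2\le\frac{\delta^2}2+\frac4\mu\sum_{1\le t<\bar s}\Av R_t^k\le\frac{\delta^2}2+24\kappa wTD^2(81\kappa M)^{w+1}K^{-1/3}.
\]
The right-hand side is at most $\delta^2$ for the stated values of $K$. Convexity of $\|\cdot\|_2^2$ gives the result.
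\end{proof}

\section{Conclusion and extensions}\label{sec:conc}

For problem \eqref{pb}, the method with cuts of curvature $\alpha$ has polynomial worst-case complexity if and only if $(L+\alpha)/(\mu+\alpha)<3+2\sqrt2$. Quadratic cuts thus double the range of $\kappa-1$ on which the method is polynomial. Grouping stages removes the restriction on $\kappa$.

Three questions remain open.
\begin{itemize}
\item[(A)] Our upper bounds do not cover hard constraints linking $x_t$ and $x_{t-1}$, which \cite{gw} allows. Such constraints can destroy the smoothness in Lemma \ref{lem:stage}. For which of them does a polynomial regime survive?
\item[(B)] The lower bound uses random sampling and a start at the centers of the boxes. Can another initialization or sampling rule move the threshold while keeping one-stage subproblems?
\item[(C)] We have not optimized the degrees of the polynomials. What is the optimal exponent of $1/\varepsilon$ below the threshold, uniformly in $n$ and $T$?
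\end{itemize}

\end{document}
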